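\documentclass[12pt, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newenvironment{pf}{\par{\it Proof:}}{ $\Box$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cM}{{\cal M}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\loss}{\mathrm{loss}_\rho}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ph}{\overline{p}}

\begin{document}
\title{The Smallest Near-Optimal Constellations\\ for the AWGN Channel at High SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many points a constellation in $\R^d$ needs in order to come within
$\epsilon$ of the capacity, of the error exponent above the critical rate, or of
the correct-decoding exponent of the power-constrained AWGN channel. Fix $d$ and
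the slope of the exponent, and let $\SNR\to\infty$ and $\epsilon\to0$ at arbitrary
relative speeds. We prove that the minimum is asymptotic to
$\big(e^{R}\ln(1/\epsilon)/\sqrt8\big)^d/(d!\,\Theta_d)$, where $R$ is the rate.
The constant $\Theta_d$ lies between the best lattice packing density and the
Cohn--Elkies bound. It is therefore explicit for $d=1,8,24$ and known to within
$0.02\%$ for $d=2$. For $d=8$ and $d=24$ we also prove that every asymptotically
smallest constellation looks, around a typical location, like the $E_8$ or the
Leech lattice, with Gaussian probabilities and a spacing that widens away from
the origin.
\end{abstract}

\section{Introduction}\label{Int}

This paper concerns the price of a finite input alphabet on the additive white
Gaussian noise (AWGN) channel with input power $s^2$ and noise variance
$\sigma^2$. It is easiest to see where that price comes from in Shannon's formula
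\begin{equation}\label{eqC}
C=\tfrac12\ln(1+\SNR),\qquad \SNR\triangleq s^2/\sigma^2 .
\end{equation}
Group the channel uses into symbols of $d$ real dimensions, and let a symbol have
a distribution $P$ of full power. If $w$ is the channel and $\varphi_a$ is the
centered Gaussian density with variance $a$ per dimension, then
\begin{equation}\label{eqGap}
C-\tfrac1d I(P,w)=\tfrac1d\,
D\big(P*\varphi_{\sigma^2}\,\|\,\varphi_{s^2+\sigma^2}\big),
\end{equation}
and this vanishes only for a Gaussian $P$.

Tridenski and Somekh-Baruch \cite{TSB} met a divergence of the same kind when they
derived, by the method of types, the converse bounds on the error exponent
\cite{Shannon59} and on the correct-decoding exponent \cite{Oohama17}. There it is
taken at the output of a tilted Gaussian channel. They inferred that the types of
the codewords have to become Gaussian if either bound is to be met. We look for
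the quantitative form of this conclusion. If a loss of $\epsilon$ is tolerated,
how few letters can a type have, and where must they lie?

At high SNR and small $\epsilon$ the answer is governed by sphere packing. At rate
$R$ the smallest number of letters is asymptotic to
\begin{equation}\label{eqIntro}
\frac{1}{d!\,\Theta_d}\bigg(\frac{e^{R}\ln(1/\epsilon)}{\sqrt8}\bigg)^{d},
\qquad
\Theta_8=\frac{\pi^4}{384},\quad \Theta_{24}=\frac{\pi^{12}}{12!},
\end{equation}
where the two displayed constants are the packing densities of the $E_8$ and Leech
lattices. The same formula holds below, at, and above the capacity.

Earlier work on this question deals mainly with the capacity and with $d=1$. Wu
and Verd\'u \cite{WV} showed by Gauss quadrature that (\ref{eqGap}) can be made
exponentially small in the number of points. Ma, Wu and Yang \cite{MWY} corrected
the converse of \cite{WV}. They showed that at high SNR the exponent has order
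$1/\sqrt{\SNR}$, and left its constant open. Barletta and Dytso \cite{BD} study
the scalar problem under a peak constraint. For a related integration problem in
$d$ dimensions, Karvonen, Oates and Girolami \cite{KOG} analyze product rules.
Lattice constellations have long been chosen for their minimum distance
\cite{FGW}, \cite{FW} and used with Gaussian probabilities \cite{KP}, and Ling and
Belfiore \cite{LB} bound the gap to capacity of such inputs by the flatness factor
of the lattice. We know of no earlier result that identifies the constant in
(\ref{eqIntro}) in a dimension $d\ge2$, or that forces an arbitrary constellation
with a small loss to take a lattice form.

The reason for (\ref{eqIntro}) is as follows. Noise hides the high spatial
frequencies of the input distribution. To have a small loss, a weighted
constellation must therefore agree locally with Lebesgue measure on a ball of low
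frequencies. This ball may shrink towards the boundary of the constellation, where
errors carry less probability. By Poisson summation, a lattice has the required
property when its {\em dual} has no short vectors. This is the principle behind
multidimensional sampling \cite{PM}, and point sets with such a spectral gap are
called stealthy in physics \cite{TZS}. To rule out non-lattice competitors we use
the linear programming argument for designs \cite{DGS}, with the auxiliary
functions of Cohn and Elkies \cite{CE}, Viazovska \cite{Via}, and Cohn, Kumar,
Miller, Radchenko and Viazovska \cite{CKMRV}. Separating a point density from a
local pattern is familiar from high-resolution quantization \cite{Gersho}, and we
borrow the use of stationary local limits from \cite{SS}. Our piecewise
construction is akin to the local moment matching in \cite{MWY}.

The paper makes two contributions. The first is the formula (\ref{eqIntro}), in
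every fixed dimension, with a converse valid for all constellations and all codes.
The second is a description of the constellations that attain it: their point
density for every $d$, and their lattice structure for $d=8,24$. Both are limit
statements for $\SNR\to\infty$ and $\epsilon\to0$. We do not find the constant at
a fixed SNR, we do not treat rates below the critical rate, and for
$d\notin\{1,8,24\}$ we only bound the value of $\Theta_d$.

Sections~\ref{Sys} and~\ref{Defs} set up the problem. Section~\ref{Main} states
the results and derives them from later lemmas. Section~\ref{Quad} studies
measures with a spectral gap, and Section~\ref{Conv} shows that they arise from
every good constellation. Sections~\ref{Err} and~\ref{Cor} relate the two
exponents to divergences. Section~\ref{Cons} contains the construction.

\section*{Notation}

Logarithms are natural. Rates and exponents are per real channel use. We write
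$|\cdot|$ for the Euclidean norm and for cardinality. The open unit ball of $\R^d$
is $B$, its volume is $V_d$, and $Q_L\triangleq(-L/2,L/2)^d$. The Fourier
transform is $\widehat f(\xi)=\int f(x)e^{-2\pi i x\cdot\xi}dx$. Besides the
divergence $D$ we use
\[
H^2(p,q)\triangleq\int(\sqrt p-\sqrt q)^2,\qquad
\chi^2(p,q)\triangleq\int\frac{(p-q)^2}{q},
\]
and the standard inequalities $H^2\le D\le\chi^2$. Measures converge {\em vaguely}
if their integrals of every continuous, compactly supported function converge. The
letter $c$ without a subscript denotes a positive constant, which may depend on
$d$ and on other parameters declared fixed. Unless another limit is indicated,
$o(1)$ refers to an arbitrary sequence along which $\SNR\to\infty$ and
$\epsilon\to0$. The index of that sequence is suppressed.

\section{Communication system}\label{Sys}

A {\em constellation} is a finite set $\cA\subset\R^d$. A block of $n=\ell d$
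channel uses carries $\ell$ symbols, which pass independently through
\[
w(y\,|\,x)\triangleq\varphi_{\sigma^2}(y-x),\qquad x,y\in\R^d .
\]
A code over $\cA$ consists of $M$ codewords ${\bf x}(j)\in\cA^\ell$, not
necessarily distinct, with
\begin{equation}\label{eqPow}
|{\bf x}(j)|^2\le ns^2,\qquad j=1,\dots,M,
\end{equation}
and of disjoint measurable decision regions ${\cal D}_j\subset\R^n$. Its rate is
$\frac1n\ln M$. Its probabilities of correct decoding and of error are
\[
P_c\triangleq\frac1M\sum_{j}\int_{{\cal D}_j}w({\bf y}\,|\,{\bf x}(j))\,d{\bf y},
\qquad P_e\triangleq1-P_c .
\]
The code has {\em constant composition} if all its codewords have the same type on
$\cA$.

Let $P_e^*(n,R,\cA)$ be the infimum of $P_e$ over the codes with
$M=\lfloor e^{nR}\rfloor$, or $1$ if there is no such code. The error exponent,
correct-decoding exponent and capacity of $\cA$ are
\begin{align*}
E_e(R,\cA)&\triangleq\limsup_{\ell\to\infty}-\tfrac1n\ln P_e^*(n,R,\cA),\\
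E_c(R,\cA)&\triangleq\liminf_{\ell\to\infty}-\tfrac1n\ln\big(1-P_e^*(n,R,\cA)\big),\\
C(\cA)&\triangleq\tfrac1d\max\big\{I(P,w):\ \supp P\subset\cA,\ \E_P|X|^2\le ds^2\big\},
\end{align*}
with $C(\cA)=0$ if no $P$ qualifies. Thus the block length tends to infinity
before any other limit is taken.

\section{Definitions}\label{Defs}

We use the parametrization of \cite{TSB}. For $\rho\in(-1,1]$ let $k$ be the
positive root of
\begin{equation}\label{eqk}
(1+\rho)k=1+k(1-k)\,\SNR,
\end{equation}
and put
\begin{align*}
\sigma_{Y|X}^2&\triangleq(1+\rho)k\sigma^2,&
\sigma_Y^2&\triangleq\sigma^2+ks^2=\sigma_{Y|X}^2+k^2s^2,\\
v_\rho(y\,|\,x)&\triangleq\varphi_{\sigma_{Y|X}^2}(y-kx),&
\ph&\triangleq\varphi_{\sigma_Y^2},\\
c_0&\triangleq\ln\big(\sigma\sigma_Y^{\rho}/\sigma_{Y|X}^{1+\rho}\big),&
c_1&\triangleq(1-k)/(2\sigma^2),\\
R_\rho&\triangleq\ln(\sigma_Y/\sigma_{Y|X}),&
E_\rho&\triangleq c_0+c_1s^2-\rho R_\rho .
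\end{align*}
Here $v_0=w$ and $R_0=C$, and $R_\rho$ decreases with $\rho$ down to the critical
rate $R_1$. Without any restriction on the alphabet, $E_\rho$ is the optimal error
exponent at rate $R_\rho$ if $\rho>0$, and the optimal correct-decoding exponent
if $\rho<0$ \cite{Shannon59}, \cite{Oohama17}, \cite[Prop.~1]{TSB}. The slope of
the exponent at that rate is $-\rho$. For an input distribution $P$, let $p_P$ be
the output density of $v_\rho$, and let
\[
G(P)\triangleq\int p_P^{\,1+\rho}\;\ph^{\,-\rho}.
\]

\begin{lemma}[Properties of the tilted channel]\label{LemProp}
For all $x,y\in\R^d$,
\begin{equation}\label{eqId}
w(y\,|\,x)\,\ph(y)^{\rho}=v_\rho(y\,|\,x)^{1+\rho}\,e^{-dc_0-c_1|x|^2},
\end{equation}
and $c_1<0$ if $\rho<0$. If $P$ has finite support and $\E_P|X|^2\le ds^2$, then
\begin{equation}\label{eqID}
I(P,v_\rho)\le dR_\rho-D(p_P\|\ph),\qquad D(v_\rho\|w\,|\,P)\le dE_\rho,
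\end{equation}
with equality in both when $\E_P|X|^2=ds^2$. The function $G$ is finite and
continuous on the distributions over a given constellation. As $\SNR\to\infty$,
\begin{equation}\label{eqLim}
C-R_\rho\to\tfrac12\ln(1+\rho),\qquad
E_\rho\to\tfrac12\big[\rho-\ln(1+\rho)\big].
\end{equation}
\end{lemma}

\begin{pf}
Equation (\ref{eqk}) is equivalent to
$(1+\rho)/\sigma_{Y|X}^2-\rho/\sigma_Y^2=1/\sigma^2$. With this, (\ref{eqId})
follows by comparing coefficients, and the claim on $G$ follows by dominated
convergence. For $\rho<0$ the root $k$ exceeds $1$. Direct calculation gives
\begin{align*}
I(P,v_\rho)+D(p_P\|\ph)=D(v_\rho\|\ph\,|\,P)
&=dR_\rho-\frac{k^2\,(ds^2-\E_P|X|^2)}{2\sigma_Y^2},\\
D(v_\rho\|w\,|\,P)
&=\frac d2\big[(1+\rho)k-1-\ln((1+\rho)k)\big]+\frac{(1-k)^2\,\E_P|X|^2}{2\sigma^2}.
\end{align*}
By (\ref{eqId}), the second line plus $\rho$ times the first equals
$dc_0+c_1\E_P|X|^2$. So the second line equals $dE_\rho$ at full power, which
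proves (\ref{eqID}). Finally, (\ref{eqk}) gives $k\to1$ and $(1-k)\SNR\to\rho$,
and hence (\ref{eqLim}).
\end{pf}

The {\em loss} of a constellation, and the quantity we want to find, are
\[
\loss(\cA)\triangleq
\begin{cases}
E_\rho-E_e(R_\rho,\cA), & 0<\rho\le1,\\
C-C(\cA), & \rho=0,\\
E_c(R_\rho,\cA)-E_\rho, & -1<\rho<0,
\end{cases}
\]
\[
N_d(\rho,\SNR,\epsilon)\triangleq\min\big\{|\cA|:\ \cA\subset\R^d,\ \loss(\cA)\le\epsilon\big\}.
\]
For $\rho\ne0$ we call a distribution $P$ on $\cA$ {\em $\epsilon$-good} if it is
the limit of the types of a sequence of constant-composition codes, with lengths
tending to infinity and rates tending to $R_\rho$, such that
\[
\liminf-\tfrac1n\ln P_e\ge E_\rho-\epsilon\quad(\rho>0),\qquad
\limsup-\tfrac1n\ln P_c\le E_\rho+\epsilon\quad(\rho<0).
\]
For $\rho=0$ we call $P$ $\epsilon$-good if $\E_P|X|^2\le ds^2$ and
$I(P,w)\ge d(C-\epsilon)$.

Next we define the constant $\Theta_d$. Let $\cB$ be the set of complex Schwartz
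functions whose Fourier transform has compact support in $B$. A {\em quadrature
measure} is a positive Borel measure $\lambda$ on $\R^d$ such that
\begin{equation}\label{eqM}
\sup_y\lambda(y+Q_1)<\infty,\qquad
\int f\,d\lambda=\int f(x)\,dx\quad\text{for all } f\in\cB .
\end{equation}
The set $\cM$ of these measures is invariant under translations. Put
\begin{equation}\label{eqTheta}
K_L(\lambda)\triangleq|\supp\lambda\cap Q_L|,\quad
K_L^*\triangleq\min_{\lambda\in\cM}K_L(\lambda),\quad
\nu_d\triangleq\sup_{L>0}\frac{K_L^*}{L^d},\quad
\Theta_d\triangleq\frac{V_d}{2^d\,\nu_d}.
\end{equation}
We write $\Lambda_8$ and $\Lambda_{24}$ for the $E_8$ and Leech lattices of
covolume one. They are self-dual, with minimum distances $a_8=\sqrt2$ and
$a_{24}=2$.

Finally, we normalize the noise of $v_\rho$. Let
\[
S\triangleq k^2s^2/\sigma_{Y|X}^2=e^{2R_\rho}-1,\qquad \tau\triangleq\ln(1/\epsilon),
\]
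and let $\widetilde\cA$, $\widetilde P$ be the images of $\cA$, $P$ under
$x\mapsto x\sqrt S/s$. Dividing the output by $\sigma_{Y|X}$ turns the pair
$(p_P,\ph)$ into $(\widetilde P*\varphi_1,\varphi_{S+1})$ and preserves all
divergences. Full power becomes $dS$. In these units the radius of the
constellation, and its bandwidth at the point $rz$, will be
\begin{equation}\label{eqrb}
r\triangleq\sqrt{2S\tau},\qquad
b(z)\triangleq\frac{\sqrt{\tau(1-|z|^2)}}{2\pi},\quad z\in B .
\end{equation}
Since $V_d\int_B(1-|z|^2)^{d/2}dz=V_{2d}=\pi^d/d!$, we have
\begin{equation}\label{eqN0}
N_0\triangleq\nu_d\,r^d\int_Bb(z)^d\,dz
=\frac{\big(\tau\sqrt{S/8}\,\big)^d}{d!\,\Theta_d}.
\end{equation}
Let $\Pi$ be the probability distribution on $B$ with density
$\nu_dr^db(z)^d/N_0$. This density is proportional to $(1-|z|^2)^{d/2}$, so $\Pi$
depends only on $d$.

\section{Main results}\label{Main}

We give a theorem on size, a theorem on shape, and a proposition which evaluates
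the constant. The first theorem is assembled from Lemmas~\ref{LemCount}--\ref{LemCons}
of Sections~\ref{Conv}--\ref{Cons}.

\begin{thm}[Size of the constellation]\label{thmSize}
Fix $d\ge1$ and $\rho\in(-1,1]$. As $\SNR\to\infty$ and $\epsilon\to0$, with no
relation required between the two,
\begin{equation}\label{eqSize}
N_d(\rho,\SNR,\epsilon)=\frac{1+o(1)}{d!\,\Theta_d}
\bigg(\frac{e^{R_\rho}\ln(1/\epsilon)}{\sqrt8}\bigg)^{d}.
\end{equation}
\end{thm}

\begin{pf}
By (\ref{eqLim}), $S\to\infty$. So the right side of (\ref{eqSize}) is
$(1+o(1))N_0$.

Suppose that $\loss(\cA)\le\epsilon$. Then $\cA$ carries an $\epsilon$-good
distribution, by definition if $\rho=0$ and by Lemmas~\ref{LemErr}
and~\ref{LemCor} otherwise. Every $\epsilon$-good $P$ satisfies
\begin{equation}\label{eqHel}
H^2(\widetilde P*\varphi_1,\varphi_{S+1})\overset{a}{=}H^2(p_P,\ph)
\overset{b}{\le}c\,\epsilon=e^{-\tau+o(\tau)},
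\end{equation}
where:

($a$) is the change of units.

($b$) follows from Lemma~\ref{LemErr}(ii) and (\ref{eqLim}) if $\rho>0$, from
(\ref{eqID}) if $\rho=0$, and from Lemma~\ref{LemCor}(ii) if $\rho<0$.

Lemma~\ref{LemCount} with $O=\R^d$ now gives $|\cA|\ge(1-o(1))N_0$.

For the other direction, fix $\eta>0$. Lemma~\ref{LemCons} provides a distribution
$\widetilde P$ of full power with at most $(1+\eta)N_0$ atoms. For $\cA=\supp P$,
\[
\loss(\cA)\overset{c}{\le}\tfrac1d\,\chi^2(p_P,\ph)\overset{d}{\le}\epsilon,
\]
where:

($c$) follows from Lemma~\ref{LemErr}(i), from (\ref{eqGap}), or from
Lemma~\ref{LemCor}(i), according to the sign of $\rho$.

($d$) is the accuracy guaranteed by Lemma~\ref{LemCons}.
\end{pf}

The second theorem needs, in addition, Lemmas~\ref{LemLP} and~\ref{LemEq} of
Section~\ref{Quad}.

\begin{thm}[Shape of the constellation]\label{thmShape}
In the limit of Theorem~\ref{thmSize}, let $\cA$ satisfy $\loss(\cA)\le\epsilon$
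and $|\cA|=(1+o(1))N_d(\rho,\SNR,\epsilon)$. Let $P$ be any $\epsilon$-good
distribution on $\cA$.

(i) For every $d$, the uniform distribution on
$\widetilde\cA/r=\cA/(s\sqrt{2\tau})$ converges weakly to $\Pi$.

(ii) Let $d\in\{8,24\}$, fix $L,\eta>0$, and draw $Z\sim\Pi$. With probability
tending to one there is an isometric copy $\Gamma$ of $a_d\Lambda_d$ with the
following property. The points $x\in\widetilde\cA$ with $b(Z)(x-rZ)\in Q_L$
correspond one-to-one to the points $\gamma\in\Gamma\cap Q_L$, and corresponding
points satisfy
\[
\big|\,b(Z)(x-rZ)-\gamma\,\big|\le\eta,\qquad
\bigg|\frac{\widetilde P(x)}{(a_d/b(Z))^d\,\varphi_S(x)}-1\bigg|\le\eta .
\]
\end{thm}

\begin{pf}
By (\ref{eqHel}), the results of Section~\ref{Conv} apply to $\widetilde\cA$ and
$\widetilde P$. Since $|\cA|/N_0\to1$, part (i) is (\ref{eqOpen}) combined with
the portmanteau theorem.

For part (ii) we use the magnified measures $\lambda_z$ and the counts $T_L(z)$
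defined in (\ref{eqBlow}). By Lemma~\ref{LemLocal}, the distance from $\lambda_Z$
to the compact set $\cM$, in a metric for the vague topology, tends to zero in
probability. So every subsequence has a further subsequence along which
$(\lambda_Z,T_L(Z))$ converges in law to a pair $(\lambda,T)$ with $\lambda\in\cM$
and $T\in\{0,1,\dots,\infty\}$. It suffices to prove the claim along such a
subsequence.

{\em The law of $\lambda$ is translation invariant.} Fix $y\in\R^d$ and let
$z'=z+y/(rb(z))$. On compact subsets of $B$, the map $z\mapsto z'$ tends to the
identity together with its derivative. By a change of variables, $\lambda_{Z'}$
has the same limit law as $\lambda_Z$. On the other hand, $\lambda_{z'}$ is the
translate of $\lambda_z$ by $-y$, rescaled by the factor $b(z')/b(z)\to1$.

{\em The measure $\lambda$ has few points.} The function $K_L$ is vaguely lower
semicontinuous, and $T_L(z)\ge K_L(\lambda_z)$. Hence $T\ge K_L(\lambda)$ almost
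surely. For compact $\Omega\subset B$ and $j\ge1$, (\ref{eqAvg}) gives
$\E\min\{T,j\}\le\nu_dL^d+j\,\Pi(B\setminus\Omega)$. Let $\Omega$ increase to $B$
and then let $j\to\infty$. The same argument applies to any side length, so
\begin{equation}\label{eqFew}
\E\,T\le\nu_dL^d,\qquad \E\,K_{L'}(\lambda)\le\nu_d{L'}^d\quad\text{for all }L'>0 .
\end{equation}

{\em The measure $\lambda$ is a lattice.} Apply Lemma~\ref{LemLP} with the
function $F_d$ of (\ref{eqFd}), for which $\widehat F_d(0)=a_d^d=1/\nu_d$. By
(\ref{eqFew}), the nonnegative sum $J_{L'}(\lambda)$ of that lemma has expectation
$o({L'}^d)$ as $L'\to\infty$. Splitting $Q_{jL'}$ into $j^d$ cubes and using
translation invariance, we get $j^d\,\E J_{L'}\le\E J_{jL'}=o(j^d)$. Therefore
$\E J_{L'}=0$ for every $L'$. By Lemma~\ref{LemEq}, almost surely $\lambda$ puts
mass $a_d^d$ on each point of an isometric copy $\Gamma$ of $a_d\Lambda_d$, and no
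mass elsewhere.

Translation invariance now gives $\E K_L(\lambda)=\nu_dL^d$, so by (\ref{eqFew})
$T=|\Gamma\cap Q_L|$ almost surely. Surround the points of $\Gamma\cap Q_L$ by
disjoint balls of radius at most $\eta$ inside $Q_L$. If $\lambda_z$ is vaguely
close enough to $\lambda$, each ball has $\lambda_z$-mass within a factor
$1\pm\eta$ of $a_d^d$ and contains a magnified constellation point. If also
$T_L(z)=T$, each ball contains exactly one such point, and $Q_L$ contains no
others. Thus the claimed property holds whenever $(\lambda_z,T_L(z))$ lies in a
certain open set of limit probability one. The portmanteau theorem finishes the
proof.
\end{pf}

{\em Remark:} Theorem~\ref{thmShape} refines the conclusion of \cite{TSB}. The
probabilities of a good type follow a Gaussian law. The letters of an economical
type follow the different law $\Pi$, and for $d=8,24$ they crystallize. Filling
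the whole ball at the central density would take $d!/\Gamma(d/2+1)^2$ times as
many points, which is $2$ for $d=2$ and $70$ for $d=8$. The best Cartesian power
of a scalar constellation takes $d!\,\Theta_d$ times as many. By the next
proposition, this factor is about $1.81$, $1.02\cdot10^4$ and $1.2\cdot10^{21}$
for $d=2$, $8$ and $24$.

\medskip

Call a real even Schwartz function $F$ {\em admissible} if $F\ge0$, $F(0)=1$, and
$\widehat F(\xi)\le0$ for $|\xi|\ge1$. The infimum $\Delta_d^{\rm LP}$ of
$2^{-d}V_d\widehat F(0)$ over admissible $F$ is the Cohn--Elkies bound on packing
density \cite{CE}. Let $\Delta_d^{\rm lat}$ be the largest density of a lattice
packing in $\R^d$.

\begin{prop}[The constant $\Theta_d$]\label{prpTheta}
For every $d$ we have $\Delta_d^{\rm lat}\le\Theta_d\le\Delta_d^{\rm LP}$. In
particular,
\[
\Theta_1=1,\qquad \Theta_8=\frac{\pi^4}{384},\qquad
\Theta_{24}=\frac{\pi^{12}}{12!},\qquad
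0.90689\ldots=\frac{\pi}{\sqrt{12}}\le\Theta_2<0.9070 .
\]
\end{prop}

\begin{pf}
If $\Lambda^*$ has minimum distance one, its packing density is
$2^{-d}V_d/\mathrm{covol}(\Lambda^*)$. So the lower bound is Lemma~\ref{LemDens}.
The upper bound is Lemma~\ref{LemLP}.

For $d=1$ take $F=\psi^2/\psi(0)^2$, where $\widehat\psi$ is smooth, even,
supported in $(-\frac12,\frac12)$, and close to the indicator of that interval.
This gives $\Delta_1^{\rm LP}\le1$. For $d=8,24$ the value $\nu_d=a_d^{-d}$ is
derived after (\ref{eqFd}). For $d=2$ use the hexagonal lattice and the numerical
bound $0.28868$ on $\Delta_2^{\rm LP}/\pi$ from \cite[Table~3]{CE}.
\end{pf}

\section{Quadrature measures}\label{Quad}

This section involves no channel. Its estimates are uniform over $\lambda\in\cM$.

\subsection*{\underline{Mass and density}}

Fix $f_0\in\cB$ with $f_0\ge0$ everywhere and $f_0\ge1$ on $Q_1$. For instance,
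take $f_0=|\psi|^2$, where $\widehat\psi\ge0$ is a smooth bump of integral $2$ on
a very small ball around the origin.

\begin{lemma}[Mass and compactness]\label{LemMass}
Every $\lambda\in\cM$ satisfies $\sup_y\lambda(y+Q_1)\le\int f_0$, and
$\lambda(Q_L)=L^d+O(L^{d-1})$ as $L\to\infty$. If positive measures $\lambda_i$
satisfy $\limsup_i\sup_y\lambda_i(y+Q_1)<\infty$ and $\int f\,d\lambda_i\to\int f$
for all $f\in\cB$, then a subsequence converges vaguely to a member of $\cM$. In
particular, $\cM$ is compact.
\end{lemma}

\begin{pf}
The first bound is (\ref{eqM}) applied to the translates of $f_0$. Next take
$f\in\cB$ with $\int f=1$. Then $\int(1_{Q_L}*f)\,d\lambda=L^d$. The difference
$1_{Q_L}*f-1_{Q_L}$ is bounded and decays faster than any power of the distance to
the boundary of $Q_L$, so its $\lambda$-integral is $O(L^{d-1})$. Finally, a
uniform bound on the mass of unit cubes gives a vaguely convergent subsequence. It
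also makes the tails of the integral of a Schwartz function uniformly small, so
the limit satisfies (\ref{eqM}).
\end{pf}

\begin{lemma}[Density]\label{LemDens}
If the dual $\Lambda^*$ of a lattice $\Lambda$ has minimum distance at least one,
then $\nu_d\le\mathrm{covol}(\Lambda^*)$. Moreover, $0<\nu_d\le1$ and
$K_L^*/L^d\to\nu_d$ as $L\to\infty$.
\end{lemma}

\begin{pf}
By Poisson summation, $\mathrm{covol}(\Lambda)\sum_{x\in\Lambda}\delta_x\in\cM$.
Its translates have on average $L^d\,\mathrm{covol}(\Lambda^*)$ points in $Q_L$.
This proves the first claim, and $\Lambda=\mathbb Z^d$ gives $\nu_d\le1$. By
Lemma~\ref{LemMass}, $K_L^*\ge1$ for large $L$. Packing small cubes into a large
one gives $K_{L'}^*\ge\lfloor L'/L\rfloor^dK_L^*$, so the supremum in
(\ref{eqTheta}) is a limit.
\end{pf}

\subsection*{\underline{Smoothing by noise}}

\begin{lemma}[Flatness]\label{LemFlat}
Fix $\kappa\in(0,1)$. For all $\lambda\in\cM$ and $a\ge1$,
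\[
\sup_y\big|(\lambda*\varphi_a)(y)-1\big|\le c\,e^{-2\pi^2\kappa a}.
\]
\end{lemma}
See Appendix A for the proof.

\subsection*{\underline{Linear programming bound}}

\begin{lemma}[Number of points]\label{LemLP}
Fix an admissible $F$ and put $A=\widehat F(0)$. If $\lambda\in\cM$ and
$K_L(\lambda)<\infty$, then, as $L\to\infty$,
\[
J_L(\lambda)\triangleq
\sum_{\substack{x,x'\in\supp\lambda\cap Q_L\\ x\ne x'}}
\lambda\{x\}\lambda\{x'\}F(x-x')
\le A^2K_L(\lambda)-AL^d+o(L^d).
\]
Since $J_L\ge0$, it follows that $\nu_d\ge1/A$.
\end{lemma}
See Appendix A for the proof.

We rely on the following published result, \cite[Thm.~3]{Via} for $d=8$ and
\cite[Sec.~4]{CKMRV} for $d=24$. There is a real radial Schwartz function $f_d$
such that
\[
f_d(0)=\widehat f_d(0)=1,\qquad f_d(x)\le0\ \text{ for }|x|\ge a_d,\qquad
\widehat f_d\ge0,
\]
and $\widehat f_d(x)>0$ unless $|x|^2$ is an even integer. For $d=24$, the last
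property is read off from the expression of $\widehat f_d$ in \cite[Sec.~4]{CKMRV}
as $\sin^2(\pi|x|^2/2)$ times a positive factor. We need it only in
Lemma~\ref{LemEq}. The function
\begin{equation}\label{eqFd}
F_d(x)\triangleq\widehat f_d(x/a_d)
\end{equation}
is admissible, with $\widehat F_d(0)=a_d^d$. Lemma~\ref{LemLP}, together with
Lemma~\ref{LemDens} for $\Lambda=a_d\Lambda_d$, gives $\nu_d=a_d^{-d}$.

\begin{lemma}[Case of equality]\label{LemEq}
Let $d\in\{8,24\}$ and $\lambda\in\cM$. Suppose that $F_d(x-x')=0$ for all
distinct $x,x'\in\supp\lambda$. Then $\lambda$ is $a_d^d$ times the counting
measure of an isometric copy of $a_d\Lambda_d$.
\end{lemma}
See Appendix B for the proof.

\section{Converse lemma}\label{Conv}

Here we work in normalized units and omit the tildes. Along a sequence with
$S\to\infty$ and $\tau\to\infty$, let $P$ be a distribution on a finite set $\cA$
with
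\begin{equation}\label{eqAss}
H^2(P*\varphi_1,\varphi_{S+1})\le e^{-\tau+o(\tau)} .
\end{equation}
We divide $P$ by the Gaussian density and magnify the result around the point
$rz$, $z\in B$:
\begin{equation}\label{eqBlow}
\lambda_z\triangleq b(z)^d\sum_{x\in\cA}\frac{P(x)}{\varphi_S(x)}\,\delta_{b(z)(x-rz)},
\qquad
T_L(z)\triangleq\big|\{x\in\cA:\ b(z)(x-rz)\in Q_L\}\big| .
\end{equation}
We shall use the factorization
\begin{equation}\label{eqFac}
\varphi_a(x)\,\varphi_1(y-x)=\varphi_{a+1}(y)\,
\varphi_{a/(a+1)}\Big(x-\frac{a}{a+1}\,y\Big).
\end{equation}

\begin{lemma}[Local limits]\label{LemLocal}
Assume (\ref{eqAss}). There are measurable sets $\cG\subset B$ with
$\mathrm{vol}(B\setminus\cG)\to0$ such that, for any choice of points $z\in\cG$
along any subsequence, a further subsequence of the $\lambda_z$ converges vaguely
to a member of $\cM$.
\end{lemma}

\begin{pf}
{\em The set $\cG$.} Put
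\[
\theta=\frac{S}{S+1},\qquad
\mu=\sum_{x\in\cA}\frac{P(x)}{\varphi_S(x)}\,\delta_x,\qquad
h=\mu*\varphi_\theta,\qquad u=(\sqrt h-1)^2 .
\]
By (\ref{eqFac}), $(P*\varphi_1)(y)=\varphi_{S+1}(y)\,h(\theta y)$. Hence the left
side of (\ref{eqAss}) equals $\int u\,\varphi_{\theta S}$. Let
$\beta=\min\{\sqrt S,\tau\}$ and $U=u*\varphi_\beta$, so that
$\int U\varphi_{\theta S-\beta}=\int u\,\varphi_{\theta S}$. As
$(\theta S-\beta)/S\to1$, we have
$r^d\varphi_{\theta S-\beta}(rz)\ge e^{-\tau|z|^2-o(\tau)}$ uniformly on $B$. With
$t(z)=1-|z|^2$, we conclude that
\[
\int_BU(rz)\,e^{\tau t(z)}\,dz\le e^{\delta\tau}
\]
for some $\delta\to0$, which we may take to be at least $\tau^{-1/2}$. Define
\[
\cG\triangleq\big\{z\in B:\ t(z)\ge\sqrt\delta,\ \
U(rz)\le e^{-\tau t(z)+2\delta\tau}\big\}.
\]
Markov's inequality gives $\mathrm{vol}(B\setminus\cG)\to0$.

Let $z\in\cG$, and write $y=rz$, $t=t(z)$, $b=b(z)$. Note that
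$\tau t\ge\tau^{3/4}$ and $\delta\le t\sqrt\delta$. From $|h-1|\le u+2\sqrt u$ and
Jensen's inequality, eventually
\begin{equation}\label{eqL1}
(\varphi_\beta*|h-1|)(y)\le U(y)+2\sqrt{U(y)}
\le3\,e^{-(1-2\sqrt\delta)\,\tau t/2}.
\end{equation}

{\em Removing the noise.} For $\omega\in\R^d$, a comparison of Fourier transforms
shows that
\[
\varphi_{\beta+\theta}(x)\,e^{i\omega\cdot x}=(\varphi_\theta*g_\omega)(x),
\qquad
g_\omega(x)\triangleq e^{\theta(1+\theta/\beta)|\omega|^2/2}\,
\varphi_\beta(x)\,e^{i(1+\theta/\beta)\,\omega\cdot x}.
\]
Therefore
\begin{align}
\Big|\int\varphi_{\beta+\theta}(x-y)\,e^{i\omega\cdot(x-y)}\,(\mu(dx)-dx)\Big|
&=\Big|\int g_\omega(x-y)\,(h(x)-1)\,dx\Big|\nonumber\\
&\le e^{(1+1/\beta)|\omega|^2/2}\,(\varphi_\beta*|h-1|)(y).\label{eqDec}
\end{align}

{\em Magnification.} Let $W(x)=\exp\{-|x|^2/(2(\beta+\theta)b^2)\}$. Then $W\le1$,
and $W\to1$ locally uniformly. Consider the finite signed measure
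$W(x)(\lambda_z(dx)-dx)$. Its Fourier transform at $\xi$ is
$b^d(2\pi(\beta+\theta))^{d/2}$ times the first integral in (\ref{eqDec}), taken
at $\omega=-2\pi b\,\xi$. Here $|\omega|^2=\tau t|\xi|^2$. Fix $\kappa<1$. By
(\ref{eqL1}) and (\ref{eqDec}), for $|\xi|^2\le\kappa$ this transform has modulus
at most
\[
c\,\tau^{d}\exp\Big\{-\frac{\tau t}{2}
\big[1-2\sqrt\delta-(1+1/\beta)\kappa\big]\Big\}\longrightarrow0 .
\]
By Fourier inversion, every $f\in\cB$ satisfies
\begin{equation}\label{eqUnif}
\sup_{x_0}\Big|\int f(x-x_0)\,W(x)\,(\lambda_z(dx)-dx)\Big|\longrightarrow0 .
\end{equation}
With $f=f_0$, this bounds the $W\lambda_z$-mass of all unit cubes by
$\int f_0+o(1)$. With $x_0=0$, it gives $\int fW\,d\lambda_z\to\int f$. By
Lemma~\ref{LemMass}, a subsequence of $W\lambda_z$ converges vaguely to a member
of $\cM$, and $\lambda_z$ has the same limit.
\end{pf}

\begin{lemma}[Counting the letters]\label{LemCount}
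Assume (\ref{eqAss}). Fix $L>0$, an open set $O\subset\R^d$, and a compact set
$\Omega\subset O\cap B$. Then
\begin{equation}\label{eqAvg}
\int_\Omega T_L\,d\Pi\le(1+o(1))\,\nu_dL^d\,\frac{|\cA\cap rO|}{N_0},
\end{equation}
\begin{equation}\label{eqOpen}
\liminf\frac{|\cA\cap rO|}{N_0}\ge\Pi(O).
\end{equation}
\end{lemma}

\begin{pf}
By the definition of $\Pi$,
\[
\int_\Omega T_L\,d\Pi=\frac{\nu_d}{N_0}\sum_{x\in\cA}
\int_\Omega r^db(z)^d\;1\{b(z)(x-rz)\in Q_L\}\,dz .
\]
The indicator vanishes unless $|z-x/r|=o(1)$, uniformly on $\Omega$. So eventually
only points $x\in rO$ contribute, and for them $b(z)=(1+o(1))\,b(x/r)$ wherever
the indicator is nonzero. Each integral is thus at most $(1+o(1))L^d$, which
proves (\ref{eqAvg}).

Eventually $T_L(z)\ge K_L^*$ for all $z\in\cG$. Otherwise, Lemma~\ref{LemLocal}
and the lower semicontinuity of $K_L$ would produce $\lambda\in\cM$ with
$K_L(\lambda)<K_L^*$. The left side of (\ref{eqAvg}) is therefore at least
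$K_L^*\,(\Pi(\Omega)-o(1))$, and the lower limit in (\ref{eqOpen}) is at least
$\Pi(\Omega)K_L^*/(\nu_dL^d)$. Let $L\to\infty$, using Lemma~\ref{LemDens}, and
let $\Omega$ increase to $O\cap B$.
\end{pf}

\section{Error exponent}\label{Err}

In this section and the next we return to the original units. The channel and the
constellation are fixed, and $o(1)$ refers to $\ell\to\infty$. The tools are
classical: Gallager's random coding bound \cite{Gallager} and the change of
channel behind the sphere-packing bound \cite{CK}.

A distribution $P$ on $\cA$ with $\E_P|X|^2\le ds^2$ is a limit of types $P_\ell$
which obey the same constraint. To obtain them, round all probabilities down to
multiples of $1/\ell$ and give the remainder to a point of smallest norm. Recall
also that there are at most $(\ell+1)^{|\cA|}$ types, and that the uniform
distribution on the type class of $P_\ell$ is at most
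$(\ell+1)^{|\cA|}P_\ell^{\otimes\ell}$.

\begin{lemma}[Loss in the error exponent]\label{LemErr}
Let $0<\rho\le1$.

(i) If $P$ is a distribution on $\cA$ with $\E_P|X|^2=ds^2$, then
$\loss(\cA)\le\chi^2(p_P,\ph)/d$.

(ii) If $\loss(\cA)\le\epsilon<E_\rho$, then $\cA$ carries an $\epsilon$-good
distribution, and every $\epsilon$-good $P$ satisfies
\[
D(p_P\|\ph)\le d\,\epsilon\,\frac{C-R_\rho}{E_\rho-\epsilon}.
\]
\end{lemma}

\begin{pf}
(i) Draw the codewords independently and uniformly from the type class of
$P_\ell$. Gallager's bound and (\ref{eqId}) show that some code has
\begin{align*}
P_e&\le M^\rho\int\Big(\E\,w({\bf y}\,|\,{\bf X})^{1/(1+\rho)}\Big)^{1+\rho}d{\bf y}\\
&\le M^\rho\,(\ell+1)^{2|\cA|}\,
e^{-nc_0-\ell c_1\E_{P_\ell}|X|^2}\,G(P_\ell)^\ell .
\end{align*}
Hence $E_e(R_\rho,\cA)\ge E_\rho-\frac1d\ln G(P)$. By Jensen's inequality,
$G(P)=\int p_P\,(p_P/\ph)^\rho\le(1+\chi^2(p_P,\ph))^\rho$.

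(ii) Take a sequence of codes attaining $E_e(R_\rho,\cA)$, and keep in each only
the codewords of the most frequent type. This divides $M$, and multiplies $P_e$,
by at most $(\ell+1)^{|\cA|}$. Any limit point of these types is $\epsilon$-good.

Now let $P$ be $\epsilon$-good, with $g\triangleq D(p_P\|\ph)/d>0$. Choose
$0<\alpha<g/(C-R_\rho+g)$ and put $v=(1-\alpha)v_\rho+\alpha w$. By convexity and
(\ref{eqID}),
\[
I(P,v)\le d\big[(1-\alpha)(R_\rho-g)+\alpha C\big]<dR_\rho,\qquad
D(v\|w\,|\,P)\le(1-\alpha)\,dE_\rho .
\]
Use the codes in the definition of $P$ over the channel $v$. Let $q$ be the output
density of $v$ with input $P$. The logarithms of $v$, $w$ and $q$ grow at most
quadratically in $|y|$, so by Chebyshev's inequality
\[
\frac1\ell\sum_{i=1}^\ell\ln\frac{v(Y_i|x_i)}{q(Y_i)}\to I(P,v),\qquad
\frac1\ell\sum_{i=1}^\ell\ln\frac{v(Y_i|x_i)}{w(Y_i|x_i)}\to D(v\|w\,|\,P)
\]
in probability, uniformly over the codewords. Let $\eta>0$ be small. As the
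decision regions are disjoint, the first limit bounds the probability of correct
decoding over $v$ by $o(1)+e^{\ell(I(P,v)+\eta)}/M$, which tends to zero. The
second limit then shows that over $w$
\[
P_e\ge(1-o(1))\,e^{-\ell(D(v\|w|P)+\eta)} .
\]
Thus $E_\rho-\epsilon\le(1-\alpha)E_\rho$. Letting $\alpha$ increase to its upper
limit gives $g/(C-R_\rho+g)\le\epsilon/E_\rho$, which is the claim.
\end{pf}

\section{Correct-decoding exponent}\label{Cor}

The direct part below enlarges a codebook in the manner of Dueck and K\"orner
\cite{DK}. The converse is a form of Arimoto's bound \cite{Arimoto}.

\begin{lemma}[Loss in the correct-decoding exponent]\label{LemCor}
Let $-1<\rho<0$.

(i) If $P$ is a distribution on $\cA$ with $\E_P|X|^2=ds^2$, then
$\loss(\cA)\le D(p_P\|\ph)/d$.

(ii) If $\loss(\cA)\le\epsilon$, then $\cA$ carries an $\epsilon$-good
distribution, and every $\epsilon$-good $P$ satisfies
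\[
H^2(p_P,\ph)\le\frac{d\,\epsilon}{\min\{-\rho,\,1+\rho\}}.
\]
\end{lemma}

\begin{pf}
(i) Let $0\le R'<I(P,v_\rho)/d$, or $R'=0$ if the mutual information vanishes.
Random coding on the type class of $P_\ell$ gives codes with
$\lfloor e^{nR'}\rfloor$ codewords and vanishing error probability over $v_\rho$.
By (\ref{eqID}), $D(v_\rho\|w\,|\,P)=dE_\rho$. The change of channel used in
Lemma~\ref{LemErr} therefore shows that these codes have
$P_c\ge e^{-n(E_\rho+o(1))}$ over $w$. Add copies of one codeword, with empty
decision regions, until there are $\lfloor e^{nR_\rho}\rfloor$ messages. This
gives $E_c(R_\rho,\cA)\le E_\rho+R_\rho-R'$. It remains to let $R'$ tend to
$I(P,v_\rho)/d=R_\rho-D(p_P\|\ph)/d$.

(ii) Take a sequence of codes attaining $E_c(R_\rho,\cA)$. In each, find the type
which contributes most to $P_c$, and replace all codewords of other types by a
word of that type. This divides $P_c$ by at most $(\ell+1)^{|\cA|}$, so any limit
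point of these types is $\epsilon$-good.

Consider any code of constant composition $P'$. Define a probability density $q$
and a function $m$ by
\[
q=\frac{p_{P'}^{\,1+\rho}\;\ph^{\,-\rho}}{G(P')},\qquad
m(x)=\int v_\rho(y\,|\,x)\Big(\frac{q(y)}{\ph(y)}\Big)^{\rho/(1+\rho)}dy .
\]
Then $\E_{P'}m(X)=G(P')^{1/(1+\rho)}$. For a codeword ${\bf x}$ with decision
region ${\cal D}$,
\begin{align*}
\int_{\cal D}w({\bf y}\,|\,{\bf x})\,d{\bf y}
&\overset{a}{\le}q^{\otimes\ell}({\cal D})^{-\rho}\,
\prod_{i=1}^\ell\Big(\int\big(w(y\,|\,x_i)\,q(y)^\rho\big)^{1/(1+\rho)}dy\Big)^{1+\rho}\\
&\overset{b}{=}q^{\otimes\ell}({\cal D})^{-\rho}\,e^{-nc_0-c_1|{\bf x}|^2}
\prod_{i=1}^\ell m(x_i)^{1+\rho}\\
&\overset{c}{\le}q^{\otimes\ell}({\cal D})^{-\rho}\,e^{-n(c_0+c_1s^2)}\,G(P')^\ell ,
\end{align*}
where ($a$) is H\"older's inequality, ($b$) is (\ref{eqId}), and ($c$) uses
$c_1<0$, (\ref{eqPow}), and the inequality of arithmetic and geometric means. By
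concavity, the average of $q^{\otimes\ell}({\cal D}_j)^{-\rho}$ over the messages
is at most $M^\rho$. Hence $P_c\le M^\rho e^{-n(c_0+c_1s^2)}G(P')^\ell$. For an
$\epsilon$-good $P$ this yields
\[
1-G(P)\le-\ln G(P)\le d\,\epsilon .
\]
Finally, for $A,A'\ge0$ and $0<\alpha\le\frac12$,
\[
\alpha A+(1-\alpha)A'-\alpha\big(\sqrt A-\sqrt{A'}\big)^2
=2\alpha\sqrt{AA'}+(1-2\alpha)A'\ge A^\alpha{A'}^{1-\alpha}.
\]
Apply this to the two densities with $\alpha=\min\{-\rho,1+\rho\}$ and integrate.
The result is $\alpha H^2(p_P,\ph)\le1-G(P)$.
\end{pf}

\section{PDF to constellation}\label{Cons}

We return to normalized units. The idea is to write the Gaussian input as a wide
component plus a narrow one. The narrow component is then discretized by a
quadrature measure whose bandwidth depends on the wide one.

\begin{lemma}[Construction]\label{LemCons}
Fix $\eta>0$. For all sufficiently large $S$ and $\tau$ there is a distribution
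$P$ on $\R^d$ with
\[
|\supp P|\le(1+\eta)N_0,\qquad \E_P|X|^2=dS,\qquad
\chi^2(P*\varphi_1,\varphi_{S+1})\le e^{-\tau}.
\]
\end{lemma}

\begin{pf}
It is enough to obtain $\chi^2\le c\,\zeta^2$, where
$\zeta\triangleq\tau^{d/4}e^{-\tau/2}$. Indeed, $N_0$ is proportional to $\tau^d$,
so afterwards we may increase $\tau$ by a small fixed fraction. Write
$\|f\|^2=\int f^2/\varphi_{S+1}$.

{\em The points.} Fix a small $\alpha>0$ and tile $\R^d$ by the cubes of the grid
$\alpha r\,\mathbb Z^d$. Let $C_j$ be the cubes which meet $rB$, and let $C_j^+$
be the concentric open cubes of side $(1+\alpha)\alpha r$. Put
\[
t_j=\sup_{u\in C_j}\big(1-|u|^2/r^2\big),\qquad
b_j=(1+\alpha)\frac{\sqrt{\tau t_j}}{2\pi}.
\]
The $t_j$ are finitely many positive numbers which depend only on $\alpha$ and
$d$. For each $j$, take a measure in $\cM$ which attains $K_L^*$ for
$L=b_j(1+\alpha)\alpha r$. Shrink it by the factor $b_j$, divide its mass by
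$b_j^d$, and move the origin to the center of $C_j$. Call the result $\lambda_j$.
By (\ref{eqTheta}),
\begin{equation}\label{eqRiem}
\sum_j|\supp\lambda_j\cap C_j^+|\le(1+\alpha)^{2d}\,\nu_d\,r^d
\sum_j\alpha^d\Big(\frac{\sqrt{\tau t_j}}{2\pi}\Big)^d .
\end{equation}
The last sum is an upper Riemann sum for $\int_Bb(z)^ddz$. So for small $\alpha$
the right side is at most $(1+\eta)N_0$.

Let $\beta=\sqrt S$. By Lemma~\ref{LemFlat} with $\kappa=1/(1+\alpha)$, for large
$S$ and $\tau$,
\begin{equation}\label{eqFl}
\sup_y|(\lambda_j*\varphi_a)(y)-1|\le c\,e^{-(1+\alpha)a\tau t_j/2}
\le e^{-\tau t_j/2}\qquad\text{for all }a\ge\frac{\beta}{\beta+1}.
\end{equation}

{\em The weights.} Define
\[
\mu(dx)\triangleq\sum_j\Big(\int_{C_j}\varphi_{S-\beta}(u)\,
\varphi_\beta(x-u)\,du\Big)\lambda_j(dx).
\]
Let $\mu_0$ be defined in the same way, with each $\lambda_j$ restricted to
$C_j^+$. By (\ref{eqRiem}), $\mu_0$ has at most $(1+\eta)N_0$ atoms.

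By (\ref{eqFac}),
\[
(\mu*\varphi_1)(y)=\sum_j\int_{C_j}\varphi_{S-\beta}(u)\,\varphi_{\beta+1}(y-u)\,
\big(\lambda_j*\varphi_{\beta/(\beta+1)}\big)\Big(\frac{u+\beta y}{\beta+1}\Big)du .
\]
Let $U$ have density $\varphi_{S-\beta}$, and let $Y-U$ be independent of $U$ with
density $\varphi_{\beta+1}$. Put
$\psi(u)=\min\{1,\,e^{-\tau/2+|u|^2/(4S)}\}$. On $C_j$ we have
$e^{-\tau t_j/2}\le\psi(u)$, and outside the cubes $\psi(u)=1$. So (\ref{eqFl})
gives
\begin{equation}\label{eqPoint}
\Big|\frac{(\mu*\varphi_1)(y)}{\varphi_{S+1}(y)}-1\Big|
\le\E[\psi(U)\,|\,Y=y]\le1 .
\end{equation}
By Jensen's inequality and $\min\{1,x\}\le x^{1-1/\tau}$,
\begin{equation}\label{eqMain}
\|\mu*\varphi_1-\varphi_{S+1}\|^2\le\E\,\psi(U)^2
\le e^{1-\tau}\,\E\,e^{(1-1/\tau)|U|^2/(2S)}\le e\,\zeta^2 .
\end{equation}

{\em Truncation.} If $u\in C_j$ and $x\notin C_j^+$, then $|x-u|\ge\alpha^2r/2$,
and hence
\[
\varphi_\beta(x-u)=2^{d/2}e^{-|x-u|^2/(4\beta)}\varphi_{2\beta}(x-u)
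\le2^{d/2}e^{-\alpha^4\tau\sqrt S/8}\,\varphi_{2\beta}(x-u).
\]
By (\ref{eqFl}), $\lambda_j*\varphi_{2\beta}\le2$. So the total mass of
$\mu-\mu_0$ is at most $e^{-\tau}$ for large $S$. By (\ref{eqPoint}),
$0\le(\mu-\mu_0)*\varphi_1\le2\varphi_{S+1}$, and thus
$\|(\mu-\mu_0)*\varphi_1\|^2\le2e^{-\tau}$. Together with (\ref{eqMain}) this
gives $\|\mu_0*\varphi_1-\varphi_{S+1}\|\le c\,\zeta$. By the Cauchy--Schwarz
inequality, the mass of $\mu_0$ is within $c\,\zeta$ of one. Its normalization
$P_0$ therefore satisfies
\begin{equation}\label{eqP0}
\|P_0*\varphi_1-\varphi_{S+1}\|\le c\,\zeta .
\end{equation}

{\em The power.} Again by the Cauchy--Schwarz inequality,
\[
\big|\E_{P_0}|X|^2-dS\big|
=\Big|\int|y|^2\,(P_0*\varphi_1-\varphi_{S+1})(y)\,dy\Big|\le c\,S\zeta .
\]
By (\ref{eqP0}), under $P_0$ the vector $X/\sqrt S$ converges in law to a standard
Gaussian. The events $|X|^2\ge2dS$ and $|X|^2\le dS/2$ thus have probabilities
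bounded away from zero. Let $P^+$ and $P^-$ be $P_0$ conditioned on these events.
Then $P^\pm\le cP_0$, so $\|P^\pm*\varphi_1\|\le c$. Mixing $P_0$ with the
appropriate one of $P^\pm$, with a weight of at most $c\,\zeta$, makes the power
exactly $dS$. This adds no atoms and changes only the constant in (\ref{eqP0}).
\end{pf}

For $d=8,24$ the same proof works with each $\lambda_j$ supported on a suitable
translate of $(a_d/b_j)\Lambda_d$. For $d=2$, hexagonal lattices give the size
(\ref{eqSize}) with $\pi/\sqrt{12}$ in place of $\Theta_2$.

\section*{Appendix A}

\subsection*{Proof of Lemma~\ref{LemFlat}:}

Choose $\kappa'\in(\kappa,1)$ and a smooth function $\psi$ with compact support in
$B$ which equals one for $|\xi|^2\le\kappa'$. Write $\varphi_a=g_1+g_2$, where
\[
\widehat g_1=\psi\,e^{-2\pi^2a|\xi|^2},\qquad
\widehat g_2=(1-\psi)\,e^{-2\pi^2a|\xi|^2}.
\]
Then $g_1\in\cB$ and $\int g_1=1$, so $\lambda*g_1=1$. The function $\widehat g_2$
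vanishes for $|\xi|^2\le\kappa'$. For $a\ge1$, its derivatives of order at most
$2d$ therefore have $L^1$ norms at most
$c\,a^{2d}e^{-2\pi^2\kappa'a}\le c\,e^{-2\pi^2\kappa a}$. It follows that
\[
|g_2(x)|\le c\,e^{-2\pi^2\kappa a}\,(1+|x|^2)^{-d}.
\]
By Lemma~\ref{LemMass}, $\int(1+|x-y|^2)^{-d}\lambda(dx)\le c$ for all $y$. This
gives the required bound on $\lambda*g_2$. $\Box$

\subsection*{Proof of Lemma~\ref{LemLP}:}

Fix $\eta>0$. Since $\widehat F\le0$ outside $B$, the set where
$\widehat F(\xi)\ge\eta e^{-\pi|\xi|^2}$ is a compact subset of $B$. Choose an
even smooth function $\psi$, with values in $[0,1]$ and compact support in $B$,
which equals one on this set and at the origin. Define $g\in\cB$ by
$\widehat g=\psi\widehat F$. Then
$\widehat F\le\widehat g+\eta e^{-\pi|\xi|^2}$ everywhere. So
$g+\eta e^{-\pi|x|^2}-F$ is positive definite, and
\[
\iint_{Q_L^2}F(x-x')\,d\lambda\,d\lambda\le
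\iint_{Q_L^2}g(x-x')\,d\lambda\,d\lambda
+\eta\iint_{Q_L^2}e^{-\pi|x-x'|^2}\,d\lambda\,d\lambda .
\]
We estimate the right side by Lemma~\ref{LemMass}. The last term is at most
$c\,\eta L^d$, with $c$ independent of $\eta$. In the first term, extending the
integration over $x'$ to all of $\R^d$ changes the value by $O(L^{d-1})$, because
$g$ decays rapidly. After this extension, (\ref{eqM}) shows that the term equals
$A\lambda(Q_L)=AL^d+O(L^{d-1})$. As $\eta$ is arbitrary and $F(0)=1$,
\[
\sum_{x\in\supp\lambda\cap Q_L}\lambda\{x\}^2+J_L(\lambda)\le AL^d+o(L^d).
\]
Finally, $\lambda\{x\}^2\ge2A\lambda\{x\}-A^2$, so the first sum is at least
$2AL^d-A^2K_L(\lambda)-O(L^{d-1})$. $\Box$

\section*{Appendix B}

\subsection*{Proof of Lemma~\ref{LemEq}:}

The first step follows the uniqueness argument for packings in \cite[Sec.~8]{CE}.
Write $a=a_d$ and translate so that $0\in\supp\lambda$. All squared distances in
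the set $X=a^{-1}\supp\lambda$ are even integers, so all inner products in $X$ are
integers. The group $\Lambda$ generated by $X$ therefore has even squared norms,
and in particular it is discrete. By Lemma~\ref{LemDens} and $\nu_d=a^{-d}$, the
set $X$ has at least $(1-o(1))L^d$ points in $Q_L$ as $L\to\infty$. Hence
$\Lambda$ has full rank and covolume at most one. Its squared covolume is a
positive integer, so $\Lambda$ is even and unimodular.

For $d=8$, the only such lattice is $\Lambda_8$, up to isometry. For $d=24$, the
only such lattice without vectors of squared norm $2$ is $\Lambda_{24}$
\cite[Ch.~12, 16]{CS}. Suppose that $d=24$ and that $\gamma\in\Lambda$ has
$|\gamma|^2=2$, so that $|\gamma/a|=1/\sqrt2$. Take $f\in\cB$ with $\int f=1$ and
$\widehat f$ supported in $\frac14B$. The function
$f(x)e^{2\pi ix\cdot\gamma/a}$ belongs to $\cB$ and has integral zero, yet it
agrees with $f$ on $\supp\lambda$. This contradicts (\ref{eqM}). Thus in both
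dimensions $\Lambda$ is isometric to $\Lambda_d$.

It remains to find the weights. The covering radii of $\Lambda_8$ and
$\Lambda_{24}$ are $1$ and $\sqrt2$ \cite[Ch.~4, 23]{CS}, in each case less than
$a$. A periodic partition of unity therefore provides a smooth function
$\widehat\psi$, with compact support in $aB$, such that
$\sum_{\gamma\in\Lambda}\widehat\psi(\xi+\gamma)=1$ for all $\xi$. Since $\Lambda$
is self-dual and has covolume one, $\psi(0)=1$ and $\psi$ vanishes at the other
points of $\Lambda$. Also $\int\psi=\widehat\psi(0)=1$, because $aB$ contains no
nonzero point of $\Lambda$. For each $\gamma\in\Lambda$, the function
$\psi(x/a-\gamma)$ belongs to $\cB$. Applying (\ref{eqM}) to it gives
$\lambda\{a\gamma\}=a^d$. $\Box$

\begin{thebibliography}{99}

\bibitem{TSB} S.~Tridenski and A.~Somekh-Baruch, ``The method of types for the
AWGN channel,'' arXiv:2307.13322, 2023.

\bibitem{Shannon59} C.~E.~Shannon, ``Probability of error for optimal codes in a
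Gaussian channel,'' {\em Bell Syst. Tech. J.}, vol.~38, pp.~611--656, 1959.

\bibitem{Oohama17} Y.~Oohama, ``The reliability function for the additive white
Gaussian noise channel at rates above the capacity,'' arXiv:1701.06357, 2017.

\bibitem{WV} Y.~Wu and S.~Verd\'u, ``The impact of constellation cardinality on
Gaussian channel capacity,'' in {\em Proc. 48th Allerton Conf.}, 2010,
pp.~620--628.

\bibitem{MWY} Y.~Ma, Y.~Wu, and P.~Yang, ``On the best approximation by finite
Gaussian mixtures,'' arXiv:2404.08913, 2024.

\bibitem{BD} L.~Barletta and A.~Dytso, ``Support size of
$\varepsilon$-capacity-achieving inputs for the amplitude-constrained AWGN
channel,'' arXiv:2604.14915, 2026.

\bibitem{KOG} T.~Karvonen, C.~J.~Oates, and M.~Girolami, ``Integration in
reproducing kernel Hilbert spaces of Gaussian kernels,'' arXiv:2004.12654, 2020.

\bibitem{FGW} G.~J.~Foschini, R.~D.~Gitlin, and S.~B.~Weinstein, ``Optimization of
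two-dimensional signal constellations in the presence of Gaussian noise,''
{\em IEEE Trans. Commun.}, vol.~22, pp.~28--38, 1974.

\bibitem{FW} G.~D.~Forney, Jr. and L.-F.~Wei, ``Multidimensional
constellations---Part I,'' {\em IEEE J. Sel. Areas Commun.}, vol.~7,
pp.~877--892, 1989.

\bibitem{KP} F.~R.~Kschischang and S.~Pasupathy, ``Optimal nonuniform signaling
for Gaussian channels,'' {\em IEEE Trans. Inf. Theory}, vol.~39, pp.~913--929,
1993.

\bibitem{LB} C.~Ling and J.-C.~Belfiore, ``Achieving AWGN channel capacity with
lattice Gaussian coding,'' {\em IEEE Trans. Inf. Theory}, vol.~60,
pp.~5918--5929, 2014.

\bibitem{PM} D.~P.~Petersen and D.~Middleton, ``Sampling and reconstruction of
wave-number-limited functions in $N$-dimensional Euclidean spaces,''
{\em Inform. Control}, vol.~5, pp.~279--323, 1962.

\bibitem{TZS} S.~Torquato, G.~Zhang, and F.~H.~Stillinger, ``Ensemble theory for
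stealthy hyperuniform disordered ground states,'' {\em Phys. Rev. X}, vol.~5,
021020, 2015.

\bibitem{DGS} P.~Delsarte, J.-M.~Goethals, and J.~J.~Seidel, ``Spherical codes and
designs,'' {\em Geom. Dedicata}, vol.~6, pp.~363--388, 1977.

\bibitem{CE} H.~Cohn and N.~Elkies, ``New upper bounds on sphere packings I,''
{\em Ann. of Math.}, vol.~157, pp.~689--714, 2003.

\bibitem{Via} M.~S.~Viazovska, ``The sphere packing problem in dimension 8,''
{\em Ann. of Math.}, vol.~185, pp.~991--1015, 2017.

\bibitem{CKMRV} H.~Cohn, A.~Kumar, S.~D.~Miller, D.~Radchenko, and M.~Viazovska,
``The sphere packing problem in dimension 24,'' {\em Ann. of Math.}, vol.~185,
pp.~1017--1033, 2017.

\bibitem{Gersho} A.~Gersho, ``Asymptotically optimal block quantization,''
{\em IEEE Trans. Inf. Theory}, vol.~25, pp.~373--380, 1979.

\bibitem{SS} E.~Sandier and S.~Serfaty, ``From the Ginzburg--Landau model to
vortex lattice problems,'' {\em Commun. Math. Phys.}, vol.~313, pp.~635--743,
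2012.

\bibitem{Gallager} R.~G.~Gallager, {\em Information Theory and Reliable
Communication}. Wiley, 1968.

\bibitem{CK} I.~Csisz\'ar and J.~K\"orner, {\em Information Theory: Coding
Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge Univ. Press, 2011.

\bibitem{DK} G.~Dueck and J.~K\"orner, ``Reliability function of a discrete
memoryless channel at rates above capacity,'' {\em IEEE Trans. Inf. Theory},
vol.~25, pp.~82--85, 1979.

\bibitem{Arimoto} S.~Arimoto, ``On the converse to the coding theorem for discrete
memoryless channels,'' {\em IEEE Trans. Inf. Theory}, vol.~19, pp.~357--359, 1973.

\bibitem{CS} J.~H.~Conway and N.~J.~A.~Sloane, {\em Sphere Packings, Lattices and
Groups}, 3rd ed. Springer, 1999.

\end{thebibliography}
\end{document}
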